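# Importance Weights as Exploration: The Limits of Policy Learning from Epsilon-Greedy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling weighted empirical risk minimization (ISWERM) learns a policy with regret $O(T^{-(1-\beta)/2})$ from $T$ rounds of bandit data whose exploration rate decays as $t^{-\beta}$. This rate is optimal against the worst logging scheme with that exploration rate. We ask whether it is optimal for the data that epsilon-greedy actually produces when its greedy step is ISWERM, and we find a dichotomy. For every infinite policy class, no learner improves the rate by a polynomial factor. For every finite class, under a second-moment condition, a simple learner attains $T^{-1/2}+T^{-(1-\beta)}$ at any fixed confidence, up to a logarithm. The gain comes from the noise in the importance weights, which makes the greedy rounds explore. For expected regret, with two actions and $\pm1$ outcomes, we determine the exact exponent for the hardest class on $m$ contexts. It is governed by the probability that an $m$-dimensional Brownian motion avoids an orthant, and it need not be monotone in $\beta$. With three threshold policies and $\beta=1/3$, the minimax rate is $T^{-13/27}$ rather than $T^{-1/3}$. Exploring less, with $\beta=1/2$, improves it to $T^{-1/2}$.

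## 1 Introduction

The log of a contextual bandit algorithm is often reused to learn a policy, and its value is usually measured by how much the algorithm explored. Bibaut et al. [1] showed that if every action has probability at least of order $t^{-\beta}$ in round $t$, then importance sampling (IS) weighted empirical risk minimization has regret $O(T^{-(1-\beta)/2})$ over Donsker-like policy classes. This matches a lower bound of Zhan et al. [2], and [1] quotes both bounds for its running example, epsilon-greedy. The lower bound, however, takes a supremum over all logging schemes with the given exploration floor, so it does not apply to any particular one. Nearly all of an epsilon-greedy log consists of greedy rounds, to which the floor gives no credit.

In this paper, we determine how much those rounds are worth when the greedy policy is computed by ISWERM itself. Our main tool is a tail bound on the number of rounds in which the optimal action is greedy (Section 2). It implies that the rate of [1] can be improved polynomially for every finite class (Section 3). At $\beta=1/2$, a log with only $O(\sqrt T)$ randomized rounds gives, at fixed confidence and up to a logarithm, the accuracy of a fully randomized trial of size $T$. We then prove that no polynomial improvement is possible for any infinite class (Section 4). Finally, we compute the exact exponent for the hardest class on $m$ contexts (Section 5). All proofs are in the supplement.

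### 1.1 Setting

We observe $O_t=(X_t,A_t,Y_t)$ for $t=1,\dots,T$. Contexts are iid from $p_X$, on a space with measurable singletons. There are $K\ge2$ actions, and $A_t$ is drawn from $g_t(\cdot\mid X_t)$, where $g_t$ depends on earlier rounds. The cost $Y_t$ is drawn from $p_Y(\cdot\mid X_t,A_t)$ and has conditional mean $\mu(X_t,A_t)$. We call $P=(p_X,p_Y)$ an *instance*.

Given a class $\mathcal H$ of deterministic policies, write
$$R(h)=\mathbb E\,\mu(X,h(X)),\qquad \mathrm{Reg}(h)=R(h)-\inf_{h'\in\mathcal H}R(h').$$
An instance is *realizable* if some member of $\mathcal H$ is optimal among all policies. Our upper bounds do not assume this.

**Assumption 1 (Outcomes).** For some $\sigma>0$, we have $|Y|\le1$ and $\mathbb E[Y^2\mid X=x,A=a]\ge\sigma^2$ for all $x,a$.

Let $\mathcal P_\sigma$ be the set of such instances. Thus $\mathcal P_1$ consists of the instances with $Y\in\{\pm1\}$. The assumption concerns the second moment, not the variance, so outcomes may be deterministic.

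### 1.2 Epsilon-Greedy with Importance Sampling Weighted ERM

Fix $\beta\in(0,1)$ and let $\epsilon_t=t^{-\beta}$. The data are collected by
$$g_t(a\mid x)=\frac{\epsilon_t}K+(1-\epsilon_t)\mathbf 1\{a=\hat h_{t-1}(x)\},\qquad \hat h_t\in\arg\min_{h\in\mathcal H}\sum_{s\le t}\frac{Y_s\mathbf 1\{A_s=h(X_s)\}}{g_s(A_s\mid X_s)}.\tag{1}$$
The initial policy $\hat h_0\in\mathcal H$ and the measurable tie-breaking rule are arbitrary but fixed. Up to initialization and the coding of costs, this is the direct policy optimization version of epsilon-greedy in [3].

A *learner* maps the log to a policy. It may be randomized, may know every $g_t$, and may output a policy outside $\mathcal H$.

Throughout, $T\ge3$, $L=\log T$, and $n=T^{1-\beta}$, which is the order of the number of exploration rounds. Constants $c,C>0$ may change from line to line. They depend only on $K$ and $\beta$ unless we say otherwise.

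**Example 1 (Thresholds).** On contexts $\{1,\dots,m\}$ with actions $\{0,1\}$, let $\mathcal H_m=\{x\mapsto\mathbf 1\{x\le j\}:0\le j\le m\}$.

**Example 2 (Tabular policies).** On the same contexts and actions, take all $2^m$ policies.

### 1.3 Related Literature

**Policy learning with adaptive data.** The closest works are [1] and [2]. The revised version of [2] also attains $T^{-(1-\beta)/2}$, up to logarithms, for classes with a finite Hamming entropy integral. Jin et al. [4] replace the floor by the IS variance of the optimal policy. That quantity gives the same rate whenever the optimal action is non-greedy in a constant fraction of rounds. Other work obtains better rates by redesigning the exploration [3, 5, 6], whereas we keep the logger fixed. Our learner is the standard pessimistic plug-in rule [7]. What is new is the analysis of the log.

**Exploration by greedy algorithms.** Greedy play can explore because contexts are diverse and a linear model is correct [8], or because noise is added on purpose [9]. Neither happens in (1). Greedy play on sample means is known to starve good actions [10], and Proposition 1(b) is a version of that phenomenon. Random limiting allocations under small gaps appear in diffusion analyses of bandits [11, 12]. We need the polynomial lower tails of the allocations.

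**Brownian motion in cones.** Exit-time exponents for cones are classical [13, 14, 15], and the complement of an orthant is studied in [16, 17]. We are not aware of an earlier appearance of these exponents in a minimax rate for policy learning.

**Structure of infinite classes.** Li et al. [18] use Ramsey's theorem to find thresholds or stars in classes of large eluder dimension. We need a variant that also excludes unwanted policies. Its proof uses the alternation argument for indiscernible sequences from model theory [19].

## 2 A Tail Bound for Greedy Plays of the Optimal Action

Call $x$ and $x'$ equivalent if $h(x)=h(x')$ for every $h\in\mathcal H$, and call the equivalence classes *cells*. A class is finite exactly when it has finitely many cells. Every $g_t$ is constant on cells, so for finite classes we treat cells as contexts. We write $p_x$ for the mass of cell $x$.

Fix $h^*\in\arg\min_{\mathcal H}R$ and let
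$$G_x=\#\{t\le T:\hat h_{t-1}(x)=h^*(x)\}.$$
We seek $\kappa\in(0,1]$ and $B\ge1$ such that, for every cell $x$,
$$\Pr(G_x<s/B)\le B\,(s/T)^\kappa\qquad\text{whenever } s\ge n\text{ and }p_xs^{1-\beta}\ge B.\tag{2}$$

**The orthant exponent.** Start a standard Brownian motion in $\mathbb R^m$ at $(-1,\dots,-1)$. The probability that it avoids $[0,\infty)^m$ up to time $v$ is asymptotic to a positive constant times $v^{-\theta_m}$ [14, 15]. The reflection principle gives $\theta_1=1/2$. For $m\ge2$, $\theta_m$ is the positive root of
$$2\theta(2\theta+m-2)=\lambda_m,$$
where $\lambda_m$ is the first Dirichlet eigenvalue of the unit sphere with an orthant removed. In particular $\theta_2=1/3$ [13]. The sequence $\theta_m$ is nonincreasing and tends to zero; see [17] for its asymptotics.

**Theorem 1 (Coverage).** Let $\mathcal H$ have $m<\infty$ cells. Then (2) holds in each of the following cases.

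- (a) $P\in\mathcal P_\sigma$, with $\kappa$ and $B$ depending only on $(m,K,\beta,\sigma)$.
- (b) $K=2$ and $P\in\mathcal P_1$, with $\kappa=(1+\beta)\theta_m$ and $B=C_mL^{13}$.
- (c) $\mathcal H$ is tabular and $P\in\mathcal P_1$, with $\kappa=(1+\beta)/2$ and $B=CL^{13}$.

**Remark 1 (Why the weights explore).** The intuition is as follows. A non-greedy play has weight $Kt^\beta$, so differences of empirical risks fluctuate on the scale $t^{-(1-\beta)/2}$. These fluctuations are partly renewed each time $t$ doubles. Greedy plays have weight close to one and do little to correct them. A near-optimal policy that takes the lead by luck therefore tends to keep it for order $t$ rounds. ISWERM makes little use of the data from those rounds, but another learner can use them fully.

## 3 Finite Classes: Beating the Exploration Rate

Let $\hat p_x$ be the empirical frequency of cell $x$. Let $N(x,a)$ be the number of plays of $a$ in that cell, and $\hat\mu(x,a)$ their unweighted mean cost. Define
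$$U(x,a)=\min\Big\{1,\ \hat\mu(x,a)+\sqrt{8L/N(x,a)}\Big\},\qquad \tilde h_T\in\arg\min_{h\in\mathcal H}\sum_x\hat p_x\,U(x,h(x)),$$
with $U(x,a)=1$ if $N(x,a)=0$. This learner uses neither the propensities nor $\beta$.

**Theorem 2 (Finite classes).** Let $\mathcal H$ have $m<\infty$ cells. There are $c,C$ depending only on $(m,K,\beta,\sigma)$ such that, for every $P\in\mathcal P_\sigma$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathrm{Reg}(\tilde h_T)\le C\delta^{-C}\sqrt{L}\,\big(T^{-1/2}+T^{-(1-\beta)}\big).$$
Moreover, $\mathbb E\,\mathrm{Reg}(\tilde h_T)\le CT^{-(1-\beta)/2-c}$. For the tabular class and $P\in\mathcal P_1$, with $C$ depending only on $\beta$,
$$\mathbb E\,\mathrm{Reg}(\tilde h_T)\le CL^C\Big(\sqrt{m/T}+m/T^{1-\beta}\Big).$$

**Remark 2 (Comparison to Bibaut et al. [1]).** With $\gamma\asymp T^\beta$, Theorem 5 of [1] gives $\sqrt{\gamma/T}+\gamma/T$ at fixed confidence. Theorem 2 removes $\gamma$ from the leading term. Both remaining terms are necessary, already for $\mathcal H_2$ (Section D.4). The price is a polynomial dependence on $1/\delta$. Theorem 4 shows that this cannot in general be made logarithmic.

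The gain requires a logger with noisy estimates and a learner that does not reuse them.

**Proposition 1.** Take one context, two actions, and both policies. For all large $T$:

- (a) Under (1), some $P\in\mathcal P_1$ has $\Pr(\mathrm{Reg}(\hat h_T)\ge T^{-(1-\beta)/2})\ge c$.
- (b) If the greedy step of (1) minimizes the sample mean instead, then for every learner some $P\in\mathcal P_1$ gives regret at least $cT^{-(1-\beta)/2}$ with probability at least $c$.

Thus ISWERM is polynomially suboptimal on its own log. Yet driving the logger by sample means makes the log polynomially less informative.

## 4 Infinite Classes: A Matching Lower Bound

To prove a lower bound for a fixed logger, we must make that logger starve an optimal action. We use the following structure.

**Definition 1 (Gate).** A *gate of depth $m$* consists of distinct contexts $x_1,\dots,x_m$, each with two allowed actions $a_i\ne b_i$, and a finite, possibly empty, set of further contexts called *anchors*, each with one allowed action. Let $\mathcal G$ be the set of policies in $\mathcal H$ that take allowed actions at all these contexts. We require:

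- (G1) Some $h\in\mathcal G$ has $h(x_m)=b_m$, and every such $h$ has $h(x_i)=b_i$ for all $i$.
- (G2) For each $i$, some $h_i\in\mathcal G$ has $h_i(x_j)=b_j$ for $j<i$ and $h_i(x_i)=a_i$.

For example, $\mathcal H_m$ has a gate of depth $m$ with $x_i=i$, $a_i=0$, $b_i=1$, and no anchors. If the masses of the $x_i$ decrease quickly, then $b_m$ can be greedy only when $m$ nearly independent estimation errors all favor it.

Say that $\mathcal H$ *shatters* a set of contexts if, for some actions $a\neq b$, every assignment of $a$ and $b$ to the set extends to a policy in $\mathcal H$.

**Lemma 1.** An infinite class either shatters arbitrarily large finite sets, or has gates of every depth with a bounded number of anchors.

**Theorem 3 (Infinite classes).** Let $\mathcal H$ be any infinite class. There are $C$ and $T_0$, depending on $(\mathcal H,K,\beta)$, such that for every $T\ge T_0$ and every learner $\check h$, some realizable $P\in\mathcal P_1$ satisfies
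$$\Pr\Big(\mathrm{Reg}(\check h)\ge T^{-(1-\beta)/2}\,e^{-C(\log\log T)^2}\Big)\ge\frac1{22}.$$

**Remark 3 (Comparison to Zhan et al. [2]).** In the lower bound of [2], the adversary chooses both the instance and the logger, and two policies suffice. Here the adversary chooses only the instance. Theorems 2 and 3 show that the exponent $(1-\beta)/2$ remains a barrier exactly for infinite classes. Together with the upper bounds of [1, 2], the minimax rate on these logs is $T^{-(1-\beta)/2+o(1)}$ for classes such as thresholds on the line.

## 5 The Exact Exponent

Let $K=2$, and let $\mathfrak R_T(\mathcal H)=\inf_{\check h}\sup_{P\in\mathcal P_1}\mathbb E\,\mathrm{Reg}(\check h)$ for data collected by (1). Define
$$\alpha_m(\beta)=\min\Big\{\frac12,\quad 1-\beta,\quad \frac{1-\beta}2+\beta(1+\beta)\theta_m\Big\}.$$

**Theorem 4 (Exact exponent).** Fix $m\ge2$. There are $c,C$ depending on $(m,\beta)$ such that, for all large $T$,
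$$cL^{-C}\,T^{-\alpha_m(\beta)}\ \le\ \mathfrak R_T(\mathcal H_m)\ \le\ \sup_{\mathcal H\text{ with at most }m\text{ cells}}\mathfrak R_T(\mathcal H)\ \le\ CL^C\,T^{-\alpha_m(\beta)}.$$
The learner $\tilde h_T$ attains the upper bound.

**Remark 4 (Exploring less can help).** For the three policies of $\mathcal H_2$ and $\beta\le1/2$, the exponent is $\frac12-\frac{\beta(1-2\beta)}6$.

| $\beta$ | Exponent in [1] | Minimax exponent |
|---|---|---|
| $1/4$ | $3/8$ | $23/48$ |
| $1/3$ | $1/3$ | $13/27$ |
| $1/2$ | $1/4$ | $1/2$ |

On $[1/4,1/2]$, reducing exploration strictly improves the minimax rate. The dominant event is that the optimal action is starved from round $n$ to round $T$. This event has probability about $T^{-\beta(1+\beta)\theta_m}$, and on it the error is about $T^{-(1-\beta)/2}$. For $m=2$ and $\beta>1/4$, raising $\beta$ lowers the probability faster than it raises the error.

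## 6 Conclusions and Future Work

We showed that, on the logs of epsilon-greedy with ISWERM, the rate $T^{-(1-\beta)/2}$ can be improved polynomially if and only if the policy class is finite. We also found the exact improvement for the hardest two-action class on $m$ contexts.

Several questions remain. The constants in Theorem 1(a) deteriorate quickly with $m$, and its proof relies on Assumption 1. The exact exponent uses the $\pm1$ coding of outcomes, which matters because ISWERM is not invariant to shifts. We do not identify the exponent of every individual finite class. Our hard instances vary with $T$ and contain ties, so they leave open whether the margin-based fast rates of [1] are optimal on these logs. The same question is open for its non-Donsker rates.

## 7 Societal Impact

Existing bandit logs may support better decisions than their exploration rate suggests, which could spare participants further experimentation. Remark 4 is not general advice to explore less: by Theorem 3, the effect disappears in the worst case for infinite classes.

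---

# Supplementary Material

## A Preliminary lemmas

We assume throughout that $T$ is large. The upper bounds extend to bounded $T$ by enlarging constants. Each argument involves finitely many contexts, namely the cells or the support points of the instance, and we discard those of mass zero. We write $\mathbb E_t$ for expectation given the first $t$ rounds. When convenient, we read the successive outcomes at each pair $(x,a)$ from an independent iid sequence.

Define
$$\Gamma_t(x,a)=\frac{Y_t\mathbf 1\{X_t=x,A_t=a\}}{g_t(a\mid x)},\qquad S_t=\sum_{r\le t}\Gamma_r,\qquad M_t(x,a)=S_t(x,a)-tp_x\mu(x,a).$$
Each $M_t(x,a)$ is a martingale. Its $t$-th increment is bounded by $Kt^\beta+1$ and has conditional variance at most $Kp_xt^\beta$. Since $\hat h_t$ minimizes $\sum_xS_t(x,h(x))$,
$$\sum_{x:\,\hat h_t(x)\ne h^*(x)}\big\{M_t(x,\hat h_t(x))-M_t(x,h^*(x))\big\}\le-t\,\mathrm{Reg}(\hat h_t)\le0.\tag{3}$$
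By Freedman's inequality and a union bound, for each $(x,a)$, with probability at least $1-T^{-3}$,
$$|M_t(x,a)|\le C\big(\sqrt{p_xt^{1+\beta}L}+t^\beta L\big)\quad\text{for all }t\le T.\tag{4}$$
The indicators of non-greedy plays are independent, and their means sum to at most $\sum_t\epsilon_t\le n/(1-\beta)$. By Chernoff's bound, with probability at least $1-e^{-n/3}$,
$$\#\{t\le T:A_t\ne\hat h_{t-1}(X_t)\}\le2n/(1-\beta).\tag{5}$$

### A.1 Avoiding a shifted orthant

Let $W$ be a standard Brownian motion in $\mathbb R^m$. For real $t>0$, set
$$v_t=\frac{Kt^{1+\beta}}{1+\beta},\qquad Z_t=\frac{W(v_t)}{\sqrt{v_t}},\qquad \pi_m(s,u;\eta)=\Pr\Big(\min_iZ^i_t<\eta\text{ for all }t\in[s,u]\Big).$$

**Lemma 2.** For $1\le s\le u\le T$ and $|\eta|\le3/L$, we have $\pi_m(s,u;\eta)\asymp(s/u)^{(1+\beta)\theta_m}$, with constants depending on $m$ and $\beta$.

*Proof.* Let $\psi(z,v)$ be the probability that Brownian motion from $z$ avoids $[0,\infty)^m$ up to time $v$. It is nonincreasing in each coordinate of $z$, and $\psi(-\mathbf 1,v)\asymp(1+v)^{-\theta_m}$. With $\varrho=1+\|z\|_\infty$, monotonicity and scaling give
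$$\mathbf 1\{z\le-\mathbf 1\}\,\psi(-\mathbf 1,v)\le\psi(z,v)\le\psi(-\mathbf 1,v/\varrho^2)\le C_m\varrho^{2\theta_m}(1+v)^{-\theta_m}.$$
Since $\pi_m(s,u;0)=\mathbb E\,\psi(W(1),v_u/v_s-1)$, the case $\eta=0$ follows.

For general $\eta$, shift each coordinate of $W$ by the continuous function that equals $\eta\sqrt v$ on $[v_s,v_u]$, is linear from zero on $[0,v_s]$, and is constant after $v_u$. The squared Cameron–Martin norm of the shift is
$$m\eta^2\big(1+\tfrac14\log(v_u/v_s)\big)\le C_m/L.$$
The Cameron–Martin formula and Hölder's inequality with exponent $L$ show that each of $\pi_m(s,u;\eta)$ and $\pi_m(s,u;0)$ is at most $C_m$ times the other raised to the power $1-1/L$. As $\pi_m(s,u;0)\ge c_m/T$, the two are comparable. ∎

### A.2 A Brownian coupling

**Lemma 3.** Let $P\in\mathcal P_1$. Take distinct contexts $x_1,\dots,x_m$ with masses $p_i$, and actions $a_i\ne b_i$. Put $D^i_t=M_t(x_i,a_i)-M_t(x_i,b_i)$. For $T\ge T_0(K,\beta)$, the log can be coupled with $W$ so that, outside an event of probability $CmT^{-3}$, the following hold for every $i$.

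- (i) For $t\in[n,T]$, $|Z^i_t|\le C\sqrt L$. For $u,t\in[n,T]$ with $u\le t\le u(1+L^{-4})$, $|Z^i_t-Z^i_u|\le1/L$.
- (ii) If $\hat h_r(x_i)\in\{a_i,b_i\}$ for all integers $r\in[\sqrt n,T]$, then for all integers $t\in[n,T]$ with $p_it^{1-\beta}\ge L^9$,
$$\big|D^i_t/\sqrt{p_iv_t}-Z^i_t\big|\le1/L.$$

*Proof.* **The embedding.** Let $d_i=\mu(x_i,a_i)-\mu(x_i,b_i)$ and
$$\xi^i_r=\Gamma_r(x_i,a_i)-\Gamma_r(x_i,b_i)-d_i\mathbf 1\{X_r=x_i\}.$$
This vanishes unless $X_r=x_i$. Given the past and $X_r=x_i$, it is centered and bounded by $2Kr^\beta$. Because $Y^2=1$, its conditional variance is
$$1/g_r(a_i\mid x_i)+1/g_r(b_i\mid x_i)-d_i^2.$$
This is always at most $2Kr^\beta$. It equals $Kr^\beta+O(1)$ whenever either $a_i$ or $b_i$ is greedy.

Generate the log from independent Brownian motions $\widetilde W^1,\dots,\widetilde W^m$ and auxiliary randomness. When $X_r=x_i$, apply Skorokhod's randomized embedding. That is, run $\widetilde W^i$ from where it was last stopped until its increment leaves a random subinterval of $[-2Kr^\beta,2Kr^\beta]$, chosen so that the increment has the conditional law of $\xi^i_r$. Then draw $O_r$ conditionally on that value. By the strong Markov property and induction, the unused parts of the motions remain independent Brownian motions, independent of the past. So the log has the correct law. Set $W^i(v)=\widetilde W^i(p_iv)/\sqrt{p_i}$.

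**The clock.** Let $\tau^i_r$ be the time for which $\widetilde W^i$ runs in round $r$. Its conditional mean is $p_i$ times the variance above. From any starting point in the interval, the mean exit time is at most $(2Kr^\beta)^2$. Kac's moment formula therefore gives
$$\mathbb E_{r-1}(\tau^i_r)^k\le k!\,(2Kr^\beta)^{2(k-1)}\,\mathbb E_{r-1}\tau^i_r.$$
By Bernstein's inequality for martingales, outside probability $CT^{-3}$, for all $t\le T$,
$$\Big|\sum_{r\le t}(\tau^i_r-\mathbb E_{r-1}\tau^i_r)\Big|\le C\big(\sqrt{p_it^{1+3\beta}L}+t^{2\beta}L\big).$$
When $p_it^{1-\beta}\ge L^9$, this is at most $Cp_iv_tL^{-4}$. Under the hypothesis of (ii), the conditional means sum to $p_i\{v_t+O(t)+O(n^{(1+\beta)/2})\}$. So for the $t$ in (ii),
$$\sum_{r\le t}\tau^i_r=p_iv_t\,(1+O(L^{-4})).$$

**Conclusion.** Fix a large constant $C'$. By the reflection principle and a union bound, outside probability $CT^{-3}$, the following hold for every integer $t\le T$: $|W^i(v_t)|\le C\sqrt{v_tL}$, and $W^i$ oscillates by at most $C\sqrt{v_t}L^{-3/2}$ on the interval $v_t(1\pm C'L^{-4})$. This gives (i). For the $t$ in (ii), it also gives
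$$\Big|\sum_{r\le t}\xi^i_r-\sqrt{p_i}\,W^i(v_t)\Big|\le C\sqrt{p_iv_t}\,L^{-3/2}.$$
Finally, $D^i_t-\sum_{r\le t}\xi^i_r=d_i(\#\{r\le t:X_r=x_i\}-tp_i)$. For these $t$, Bernstein's inequality bounds this by $C\sqrt{p_itL}\le C\sqrt{p_iv_t}L^{-3/2}$, outside probability $CT^{-3}$. ∎

## B Proof of the coverage bound

### B.1 Proof of Theorem 1(a)

Fix $x$ and $s$ as in (2), and an integer $t\ge s$. Call round $r$ *bad* if $\hat h_{r-1}(x)\ne h^*(x)$. Call the window $(t,2t]$ *good* if at most half of its rounds are bad. A good window inside $[1,T]$ implies $G_x\ge s/2$. Set
$$\omega_y=\sqrt{p_yt^{1+\beta}},\qquad V_t=\sum_{y,a}\frac{M_t(y,a)^2}{p_yt^{1+\beta}},\qquad C_0=mK^2,\qquad \rho=5\sqrt{C_0},\qquad \lambda=\frac{8m^2\rho}{\sigma^2}.$$
Since $p_xt^{1-\beta}\ge B$, choosing $B$ large ensures that $t\ge4m$, $t^\beta\ge\lambda$, and $3K\lambda/\sqrt B\le1/2$.

**A window is good with constant probability.** Condition on the first $t$ rounds, and suppose $V_t\le4C_0$. In a bad round $r$, let $y_r$ be a cell of largest mass at which $\hat h_{r-1}$ and $h^*$ disagree. Then $y_r$ is predictable and $p_{y_r}\ge p_x$. Put
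$$\zeta_r=(M_r-M_{r-1})(y_r,h^*(y_r))/\omega_{y_r},$$
and put $\zeta_r=0$ in other rounds. We have $|\zeta_r|\le3K/\sqrt B$ and $\mathbb E_{r-1}\zeta_r^2\le2K/t$. Thus
$$\frac{dQ}{d\Pr}=\prod_{t<r\le2t}(1-\lambda\zeta_r)$$
defines a probability measure. Its factors lie in $[1/2,3/2]$, and the density has second moment at most $e^{2K\lambda^2}$.

Under $Q$, the drift of $M(y,a)/\omega_y$ in round $r$ is $-\lambda$ times the original conditional covariance of its increment with $\zeta_r$. Distinct coordinates of $\Gamma_r$ have product zero, so this drift has two parts.

- The first is present only for $(y,a)=(y_r,h^*(y_r))$. It equals $-\lambda\mathbb E_{r-1}\Gamma_r(y,a)^2/\omega_y^2$. That action is non-greedy, so this is at most $-\lambda\sigma^2/t$ by Assumption 1.
- The second comes from the product of the means. Its size is at most $\lambda t^{-1-\beta}$, so it totals at most $1$ over the window.

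The $Q$-martingale part of each coordinate has total variance at most $3K$. By Doob's inequality, with $Q$-probability at least $1/2$, all of these parts stay within $\sqrt{6C_0}$.

Let $k_r(y)$ count the bad rounds $r'\in(t,r]$ with $y_{r'}=y$. Since $2\sqrt{C_0}+\sqrt{6C_0}+1\le\rho$, on this event we have, throughout the window,
$$M_r(y,a)\ge-\rho\,\omega_y\quad(a\ne h^*(y)),\qquad M_r(y,h^*(y))\le\big(\rho-\lambda\sigma^2k_r(y)/t\big)\omega_y.$$
For a bad round $r$, apply (3) at time $r-1$. Every cell in the sum has $\omega_y\le\omega_{y_r}$, so
$$\lambda\sigma^2k_{r-1}(y_r)/t\le2m\rho,\qquad\text{that is,}\qquad k_{r-1}(y_r)\le t/(4m).$$
There are therefore at most $t/4+m\le t/2$ bad rounds, and the window is good. By Cauchy–Schwarz, its conditional probability of being good under the original law is at least $c_0=\frac14e^{-2K\lambda^2}$.

**Iterating over windows.** The variance bound gives $\mathbb EV_t\le C_0$ and $\mathbb E_tV_{2t}\le V_t/2+C_0$. Let $t_j=2^j\lceil s\rceil$. Let $F_j$ indicate that none of the windows $(t_i,2t_i]$ with $i<j$ is good. With $\nu=c_0/(2C_0)$, put $\Phi_j=F_j(1+\nu V_{t_j})$.

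If $V_{t_j}\le4C_0$, then
$$\mathbb E_{t_j}\Phi_{j+1}\le F_j\big(1-c_0/2+\nu V_{t_j}/2\big)\le(1-c_0/2)\Phi_j.$$
Otherwise,
$$\mathbb E_{t_j}\Phi_{j+1}\le F_j\big(1+\tfrac34\nu V_{t_j}\big)\le\frac{1+3\nu C_0}{1+4\nu C_0}\Phi_j\le(1-c_0/3)\Phi_j.$$
Hence $\Pr(F_j=1)\le2(1-c_0/3)^j$. At least $\log_2(T/s)-2$ windows fit in $[1,T]$. This proves (2) with $\kappa=-\log_2(1-c_0/3)$. ∎

### B.2 Proof of Theorem 1(b) and (c)

Fix $x$ and $s$ as in (2). We may assume $s\le T/2$. For each cell $y$, let $b_y=h^*(y)$, let $a_y$ be the other action, and define $D^y_t$ as in Lemma 3.

Call $y$ *heavy* if $p_y\ge p_xL^{-4}$, and *light* otherwise. Heavy cells satisfy $p_yt^{1-\beta}\ge L^9$ for $t\ge s$. Apply Lemma 3 to them, noting that the hypothesis of (ii) is automatic for $K=2$. Work on its event and on (4) for all pairs. For $t\ge s$, (4) gives
$$\sum_{y\text{ light}}|D^y_t|\le CmL^{-3/2}\sqrt{p_xv_t}<\sqrt{p_xv_t}/L.$$

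Suppose that $Z^y_t\ge2/L$ for all heavy $y$, at an integer $t\in[s,T]$. Then $D^y_t\ge\sqrt{p_yv_t}/L$ for all heavy $y$, including $x$. Any sum of the $D^y_t$ over a set of cells containing $x$ is then positive. By (3), $\hat h_t(x)=h^*(x)$.

There are at most $m$ heavy cells. By Lemma 2, outside probability $C_m(s/T)^{(1+\beta)\theta_m}$, some $u\in[s,T/2]$ has $Z^y_u\ge3/L$ for all heavy $y$. By Lemma 3(i), these coordinates remain at least $2/L$ on $[u,u(1+L^{-4})]$. Thus $G_x\ge sL^{-4}-1\ge s/B$. The other exceptional events have probability $C_mT^{-3}$, which is absorbed. This proves (b).

For the tabular class, both the empirical and the population minimization separate across cells. So $\hat h_t(x)\ne h^*(x)$ implies $D^x_t\le0$. The same argument with the single coordinate $x$ gives (c), with constants independent of $m$. ∎

## C Proofs of the upper bounds

**Lemma 4.** With probability at least $1-5mKT^{-3}$,
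$$\mathrm{Reg}(\tilde h_T)\le C\sqrt L\sum_x\sqrt{\frac{p_x}{\max(G_x,n)}}+\frac{CmL}T.$$

*Proof.* By Hoeffding's inequality and a union bound over counts, outside probability $2mKT^{-3}$, every pair satisfies
$$0\le U-\mu\le\min\{2,\,2\sqrt{8L/N}\}.$$
On this event, the definition of $\tilde h_T$ gives
$$\mathrm{Reg}(\tilde h_T)\le\sum_xp_x(U-\mu)(x,h^*(x))+2\sum_x|\hat p_x-p_x|.$$
Bernstein's inequality gives $|\hat p_x-p_x|\le C(\sqrt{p_xL/T}+L/T)$ outside probability $T^{-3}$.

The compensator of $N=N(x,h^*(x))$ is
$$\Lambda=p_x\sum_tg_t(h^*(x)\mid x)\ge p_x\max(G_x,n)/K.$$
The usual exponential supermartingale gives $\mathbb E\exp(\Lambda/2-N)\le1$. So $N\ge\Lambda/2-3L$ outside probability $T^{-3}$. If $\Lambda\ge12L$, then $N\ge\Lambda/4$. Otherwise we use $U-\mu\le2$. In both cases $U-\mu\le C\sqrt{L/\Lambda}$, and the claim follows. ∎

**Lemma 5.** Suppose (2) holds, and let $\alpha=\min\{\frac12,\,1-\beta,\,\frac{1-\beta}2+\beta\kappa\}$. Then
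$$\mathbb E\,\mathrm{Reg}(\tilde h_T)\le C(BL)^{3/2}\,m\,T^{-\alpha}.$$
If $\kappa\ge1/2$, then also $\mathbb E\,\mathrm{Reg}(\tilde h_T)\le C(BL)^{3/2}(\sqrt{m/T}+m/n)$.

*Proof.* Let $e_x=\mathbb E\sqrt{p_x/\max(G_x,n)}$ and $s_0=\max\{n,(B/p_x)^{1/(1-\beta)}\}$. If $s_0\ge T$, then $p_x\le B/n$ and $e_x\le\sqrt B/n$.

Otherwise, let $s_j=2^js_0$ and split according to the position of $BG_x$ among the $s_j$. By (2),
$$e_x\le B\sqrt{\frac{p_x}n}\Big(\frac{s_0}T\Big)^\kappa+2B^{3/2}\sum_{j:\,s_j<T}\sqrt{\frac{p_x}{s_j}}\Big(\frac{s_j}T\Big)^\kappa+\sqrt{\frac{Bp_x}T}.$$
The sum has at most $CL$ terms. Each is a power function of $s_j\in[n,T]$, so it is bounded by the larger of its endpoint values, $\sqrt{p_x/T}$ and $\sqrt{p_x/n}\,T^{-\beta\kappa}$.

If $s_0=n$, the first term is $B$ times the latter value. If $s_0>n$, it equals
$$B^{3/2}n^{-1/2}s_0^{-(1-\beta)/2}(s_0/T)^\kappa.$$
Checking endpoints again bounds this by $B^{3/2}\max\{n^{-1/2}T^{-\beta\kappa},1/n\}$.

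When $\kappa\ge1/2$, both power functions are largest at $T$. Now sum over $x$ in Lemma 4, using $\sum_x\sqrt{p_x}\le\sqrt m$ and $\mathrm{Reg}\le2$. ∎

**Proof of Theorem 2 and of the upper bound in Theorem 4.** The three bounds on expected regret follow from Lemma 5 and the three parts of Theorem 1.

For the high-probability bound, take $\kappa$ and $B$ from Theorem 1(a), and let $\eta=(\delta/(2mB))^{1/\kappa}$. With probability at least $1-\delta/2$, every cell has either $\max(G_x,n)\ge\eta T/B$ or $p_x\le B/(\eta n)$. This is trivial if $\eta T<n$, and otherwise it follows from (2) with $s=\eta T$. Each summand in Lemma 4 is then at most
$$\sqrt{B/\eta}\,\big(T^{-1/2}+1/n\big).$$
This proves the claim for $\delta\ge10mKT^{-3}$. For smaller $\delta$, the claimed bound exceeds $2$ once $C$ is large. ∎

## D Proofs of the lower bounds

### D.1 From starvation to regret

The next lemma holds for any fixed logger.

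**Lemma 6.** Let $P_0\in\mathcal P_1$ give mass $p>0$ to $x$. Suppose $\mathcal H$ contains two policies that are optimal among all policies under $P_0$, one taking $b$ at $x$ and one not. Suppose also that $|\mu(x,b)|\le1/2$ and $\Pr_{P_0}(N(x,b)\le k)\ge q>0$, where $k\ge1$. Then for every learner, some realizable $P\in\mathcal P_1$ has
$$\Pr\Big(\mathrm{Reg}\ge\frac p{4\sqrt{k\log(4/q)}}\Big)\ge\frac q{11}.$$

*Proof.* Let $\mu_0=\mu(x,b)$ and $\Delta=1/(4\sqrt{k\log(4/q)})\le1/4$. Define $P_\pm$ by changing $\mu(x,b)$ to $\mu_0\pm\Delta$. Both instances are realizable. Taking $b$ at $x$ costs at least $p\Delta$ under $P_+$, and not taking it costs at least $p\Delta$ under $P_-$.

Let $Y_{(1)},Y_{(2)},\dots$ be the outcomes at $(x,b)$, and put $\chi_j=Y_{(j)}/(1+\mu_0Y_{(j)})$. Under $P_0$, the $\chi_j$ are iid, centered, and bounded by $2$. The logger is the same map from histories to policies under every instance. So the likelihood ratios of the log against $P_0$ are
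$$\prod_{j\le N(x,b)}(1\pm\Delta\chi_j).$$
By Hoeffding's maximal inequality, the partial sums of $\chi_j$ up to index $k$ are all within $\sqrt{8k\log(4/q)}$, outside probability $q/2$. Use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. On an event of $P_0$-probability at least $q/2$, both ratios then exceed $e^{-1}$. The two error probabilities therefore sum to at least $q/(2e)$. ∎

### D.2 A gate starves its last action

**Lemma 7.** Fix $C_1$. Suppose $\mathcal H$ has a gate of depth $m\le C_1\log L$ with at most $C_1$ anchors. Let $P_0$ give masses proportional to $1$ to each anchor and to $L^{-4(i-1)}$ to $x_i$. Let allowed actions have fair $\pm1$ costs, and let all other actions have cost $1$. Then for $T\ge T_0(C_1,K,\beta)$,
$$\Pr_{P_0}\big(N(x_m,b_m)\le Cn\big)\ge\pi_m(n,T;-2/L)-T^{-2}.$$

*Proof.* Work on the events of (4) for all pairs, (5), and Lemma 3. Together they fail with probability at most $T^{-2}$.

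Policies in $\mathcal G$ have risk zero. All other policies in $\mathcal H$ have risk at least $p_m=T^{-o(1)}$. By (3) and (4), $\mathrm{Reg}(\hat h_t)$ is polynomially small in $T$ for $t\ge\sqrt n$. So $\hat h_t\in\mathcal G$ for those $t$. Lemma 3(ii) therefore applies to every $i$ and every integer $t\in[n,T]$.

Suppose $\hat h_t(x_m)=b_m$ for such a $t$. By (G1), $\hat h_t(x_j)=b_j$ for all $j$. Compare its empirical risk with that of $h_i$ from (G2). Allowed actions have mean zero, so
$$D^i_t\ge-\sum_{j>i}|D^j_t|\ge-C\sqrt{v_tL}\sum_{j>i}\sqrt{p_j}\ge-CL^{-3/2}\sqrt{p_iv_t}.$$
Hence $Z^i_t\ge-2/L$ for every $i$.

On the event defining $\pi_m(n,T;-2/L)$, this never happens. So $b_m$ is not greedy at $x_m$ after round $n+1$, and (5) gives $N(x_m,b_m)\le Cn$. ∎

By (G1) and (G2), this $P_0$ meets the conditions of Lemma 6 at $(x_m,b_m)$.

### D.3 Proofs of Lemma 1 and Theorem 3

**Proof of Lemma 1.** Suppose $\mathcal H$ is infinite and shatters no set of size $d+1$. Put $l_0=2K^2(d+1)$ and fix $m$.

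Choose an infinite sequence of contexts from distinct cells, and order them by position in the sequence. A word over the action alphabet is *realized* on an increasing tuple if some policy takes those values there. By Ramsey's theorem, pass to an infinite subsequence on which, for each $l\le l_0+m$, all increasing $l$-tuples realize the same words. Call these words *admissible*. Every subsequence, of length at most $l_0+m$, of a realized word is admissible.

Call a word *reduced* if consecutive letters differ. Splitting a reduced word of length $l_0$ into consecutive pairs shows that it contains $(ab)^{d+1}$ as a subsequence, for some $a\ne b$. It therefore contains every word in $\{a,b\}^{d+1}$, so it is not admissible.

Let $w=w_0\cdots w_k$ be a longest admissible reduced word. Then $k+1<l_0$. Also $k\ge1$, since the contexts lie in distinct cells. By maximality, every policy changes value at most $k$ times along the sequence.

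*Case 1: $w_0w_1w_1w_2\cdots w_k$ is admissible.* Realize it on a widely spaced tuple that starts late in the sequence. The policy has no changes to spare, so it is constant before the first point and between the second and third. Thus $w_0^{m+1}w_1^{m+1}w_2\cdots w_k$ is realized.

Take an increasing tuple
$$z_0<x_m<\dots<x_1<z_1<\dots<z_k.$$
Anchor $z_j$ to $w_j$, and let $(a_i,b_i)=(w_0,w_1)$. Every member of $\mathcal G$ changes exactly once between $z_0$ and $z_1$, and every position of this change within the tuple occurs. This gives (G1) and (G2).

*Case 2: that word is not admissible.* Then $k\ge2$, since for $k=1$ a policy realizing $w$ stays at $w_1$ afterwards. A policy realizing $w$ takes the value $w_1$ only once between the first and third points of its tuple. Wide spacing therefore shows that $w_0^{m+1}w_1w_2^{m+1}w_3\cdots w_k$ is realized.

Take $z_0<x_m<\dots<x_1<z_2<\dots<z_k$, and anchor $z_j$ to $w_j$.

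- If $w_2\ne w_0$, let $(a_i,b_i)=(w_0,w_2)$. Along $z_0,x_m,\dots,x_1,z_2$, a member of $\mathcal G$ changes an odd number of times and at most twice, hence once. Every position occurs, so we have a gate as before.
- If $w_2=w_0$, allow $w_0$ and $w_1$ at each $x_i$. A member of $\mathcal G$ takes $w_1$ at no more than one $x_i$, by the hypothesis of Case 2. Each single position occurs, as does the pattern with no $w_1$. Setting $(a_m,b_m)=(w_0,w_1)$, and $(a_i,b_i)=(w_1,w_0)$ for $i<m$, gives (G1) and (G2).

In all cases there are at most $l_0$ anchors. ∎

**Proof of Theorem 3.** First suppose $\mathcal H$ shatters arbitrarily large sets. Take the uniform distribution on $2T$ shattered contexts. At each, independently give cost $-1$ to a uniformly chosen one of the two shattering actions, and cost $1$ to every other action. These instances are realizable. At least half of the contexts are unseen, and at each unseen context the learner errs with probability at least $1/2$. The mean regret is thus at least $1/2$. Regret is at most $2$, so some instance has $\Pr(\mathrm{Reg}\ge1/4)\ge1/7$.

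Otherwise, Lemma 1 provides gates of every depth. Cover $[n,T]$ by at most $2L$ intervals $[u,2u]$. On each interval, each coordinate of $Z$ stays below $-1$ with some probability $c_1>0$, independently across coordinates. By scaling, $c_1$ does not depend on $u$. Hence
$$\pi_m(n,T;-2/L)\ge1-2L(1-c_1)^m\ge3/4$$
for $m=\lceil C\log L\rceil$. Apply Lemma 7, and then Lemma 6 with $q=1/2$, $k=Cn$, and $p=p_m\ge e^{-C(\log L)^2}$. ∎

### D.4 Proof of the lower bound in Theorem 4

We give one instance for each term of $\alpha_m(\beta)$. Constants may depend on $m$.

**The orthant term.** Apply Lemmas 7 and 2 to the gate of $\mathcal H_m$. They show that Lemma 6 applies with
$$k=Cn,\qquad q=cT^{-\beta(1+\beta)\theta_m},\qquad p\ge cL^{-4(m-1)}.$$
Regret is nonnegative on realizable instances, so
$$\mathfrak R_T(\mathcal H_m)\ge cL^{-4m}\,n^{-1/2}\,T^{-\beta(1+\beta)\theta_m}.$$

**The term $T^{-1/2}$.** Put all mass on one context, with fair costs for both actions. Apply Lemma 6 with $k=T$ and $q=1$.

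**The term $T^{-(1-\beta)}$.** Give context $2$ mass $p=(1-\beta)/(2n)$, and give context $1$ the rest. At context $1$, action $1$ costs $-1$ and action $0$ costs $1$. At context $2$, both actions have $\pm1$ costs with mean $-1/2$. Then $S_t(1,1)\le S_t(1,0)$ always. Both actions at context $2$ are compatible with action $1$ at context $1$, so $\hat h_t(2)$ minimizes $S_t(2,\cdot)$.

Generate actions using independent exploration coins. With probability at least $1/2$, no exploration round has context $2$. Greedy plays have weights in $[1,2]$. While action $a$ is played greedily, $S_t(2,a)$ is therefore bounded above by a walk that steps by $-1$ or $+2$ according to whether the outcome is $-1$ or $+1$. This walk has drift $-1/4$. With constant probability, independently of the contexts and coins, the walks of both actions are strictly negative at every step.

On these events, the first action played at context $2$ is the only one ever played there. So some fixed action $b$ has $\Pr(N(2,b)=0)\ge c$. Lemma 6 with $k=1$ gives regret at least $c/n$ with constant probability. ∎

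### D.5 Proof of Proposition 1

(a) Let $\mu(a)=n^{-1/2}$ and $\mu(b)=0$. Since $Tn^{-1/2}\le\sqrt{v_T}$, Lemma 3 gives, outside probability $CT^{-3}$,
$$S_T(a)-S_T(b)\le\sqrt{v_T}\,(1+Z_T+1/L).$$
This is negative when the standard normal $Z_T$ is below $-2$. ISWERM then selects $a$.

(b) Let both actions have fair costs, and put $k=\lceil2n/(1-\beta)\rceil$. Bound (5) also holds for this logger. Continuing the process past $T$ if necessary, stop at the first round when both actions have been played at least $k$ times. This time is finite because $\sum_t\epsilon_t=\infty$. At that time some action $b$ has exactly $k$ plays.

By the Hájek–Rényi inequality, with probability at least $1/2$, both sample means are then within $3/\sqrt k$ of zero. The unused outcomes are independent fair signs. With conditional probability at least $c$, both of the following hold.

- For every $j$, the next $j$ outcomes of the other action sum to at most $3(k+j)/\sqrt k$ (Hájek–Rényi again). Its sample mean then stays at most $6/\sqrt k$.
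- For every $j\in[k,2k]$, the next $j$ outcomes of $b$ sum to more than $21\sqrt k$ (Donsker's theorem). Its sample mean then exceeds $6/\sqrt k$ while its count lies in $[2k,3k]$.

On these events, the count of $b$ can pass $3k$ only through $k+1$ non-greedy plays. By (5), some fixed action therefore has at most $3k$ plays by time $T$ with probability at least $c$. Lemma 6 completes the proof. ∎
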